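# A DIRECT PROOF OF THE REPRESENTATION THEOREM FOR CONDITIONAL PROMEASURES

Claude

*Autonomous unpublished manuscript*

A theorem of Orbanz states that a projective family of probability kernels has a limit on an embedded Hausdorff space exactly when the family is tight. We (i) prove this theorem from a single covering formula, without the extension theorems of Prokhorov or Kolmogorov, the projective limit space, or descriptive set theory; (ii) identify the measurability conventions under which it holds on every Hausdorff space; and (iii) prove it without these conventions on precisely those spaces for which it remains true, a class that includes all Polish spaces.

*AMS 2000 subject classifications:* Primary 60B05; secondary 28C15, 62C10.

*Keywords and phrases:* Probability kernels, projective limits, tightness, outer measure, Bayesian nonparametrics.

## 1. Introduction

The likelihood, prior and posterior of a nonparametric Bayesian model are probability kernels on infinite-dimensional spaces, and they are often specified through finite-dimensional marginals. The main representation result of Orbanz [15, Theorem 2.3] says when such marginals determine a kernel on the intended space. His results on posteriors and conjugacy build on it.

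The proof in [15] applies Prokhorov's projective limit theorem at each point of the probability space, and then derives measurability from properties of completed filtrations. An earlier construction [13] applies the Kolmogorov–Bochner theorem on a larger space and pulls the result back. Both leave the construction of the measure to a substantial extension theorem.

We construct the measure directly. Since the index set is countable, every compact set is a decreasing intersection of cylinders. Compact sets are therefore measurable for the outer measure defined by covering with cylinders. A finite-subcover argument shows that they carry all of its mass, and the remaining properties of the limit measure follow in a few lines each. Measurability in the parameter is read off a limit formula. The only tools are Carathéodory's theorem on outer measures, outer regularity on metric spaces, and the π–λ theorem.

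The statement needs some care. On a general Hausdorff space, its strictest reading is false, as Sec. 3 shows. We prove the theorem on all Hausdorff spaces under the conventions used in the argument of [15], and we prove the strictest reading on every space where it is valid.

**Article Structure.** Sec. 2 states the results, Sec. 3 gives examples, and Sec. 4 compares the argument with earlier work. App. A contains the proofs, and App. B states the textbook facts they use.

**Notation.** We fix a probability space $(\Omega,\mathcal A,\mathbb P)$, not necessarily complete. "Almost surely" means outside a null set in $\mathcal A$. The Borel sets of a space $\mathbf X$ are denoted $\mathcal B(\mathbf X)$, its Borel probability measures $\mathbf M(\mathbf X)$, and image measures $\phi_\#P$. A measure $P\in\mathbf M(\mathbf X)$ is *Radon* if $P(B)=\sup\{P(K):K\subset B\text{ compact}\}$ for every Borel set $B$.

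## 2. Results

### 2.1. Representations

The setting is that of [15]. Let $(\Gamma,\preceq)$ be a countable directed set, and let $\langle\mathbf X_I,f_{JI}\rangle_\Gamma$ be a projective system of non-empty Polish spaces with continuous surjections $f_{JI}:\mathbf X_J\to\mathbf X_I$ for $I\preceq J$. A Hausdorff space $\mathbf X$ is *embedded* into the system by continuous surjections $F_I:\mathbf X\to\mathbf X_I$ if these maps separate points and satisfy $f_{JI}\circ F_J=F_I$.

**Definition 2.1** ([15]). Probability kernels $\mathbf p_I:\Omega\to\mathbf M(\mathbf X_I)$ form a *conditional promeasure* if

$$f_{JI\#}\mathbf p_J=\mathbf p_I\quad\text{a.s. for all }I\preceq J.\tag{2.1}$$

It is *tight* if, for every $\varepsilon>0$ and almost every $\omega$, some compact set $K^\omega\subset\mathbf X$ satisfies

$$\mathbf p_I(F_IK^\omega,\omega)>1-\varepsilon\quad\text{for all }I.\tag{2.2}$$

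No measurability of $\omega\mapsto K^\omega$ is assumed.

A *cylinder* is a set $F_I^{-1}B$ with $B\in\mathcal B(\mathbf X_I)$, and an *open cylinder* is such a set with $B$ open. The cylinders form an algebra. The σ-algebra $\mathcal Z$ which they generate contains all compact sets (Lemma A.1).

We call a map $\mathbf p:\Omega\to\mathbf M(\mathbf X)$ a *cylindrical kernel* if $\mathbf p(A,\cdot)$ is measurable for all $A\in\mathcal Z$, and a *Borel kernel* if this holds for all $A\in\mathcal B(\mathbf X)$. In both cases, the values of $\mathbf p$ are measures on all Borel sets. For Polish $\mathbf X$, Borel kernels are probability kernels in the usual sense. Polish spaces have the following property (Proposition 2.3):

> **(U)** Every probability measure on $\mathcal Z$ gives mass one to some σ-compact set.

Suppose each $\mathbf p_I$ is measurable with respect to a σ-algebra $\mathcal C_I\subset\mathcal A$. The choice $\mathcal C_I=\mathcal A$ is always available. The tail and limit σ-algebras are

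$$\mathcal C_{\mathrm T}:=\bigcap_{I}\sigma(\mathcal C_J;\,J\succeq I)\quad\subset\quad\mathcal C_\Gamma:=\sigma(\mathcal C_I;\,I\in\Gamma).$$

**Theorem 2.2.** *Let $\mathbf X$ be an embedded Hausdorff space and $\langle\mathbf p_I\rangle_\Gamma$ a conditional promeasure.*

*(i) The family is tight if and only if there is a cylindrical kernel $\mathbf p$, with almost surely Radon values, such that*

$$F_{I\#}\mathbf p=\mathbf p_I\quad\text{a.s. for all }I.\tag{2.3}$$

*(ii) If it is tight, any two maps $\Omega\to\mathbf M(\mathbf X)$ satisfying (2.3) agree outside a null set. The kernel $\mathbf p$ can be chosen measurable with respect to $\sigma(\mathcal C_{\mathrm T},N)$ for a single null set $N\in\mathcal A$.*

*(iii) Suppose $\mathbf X$ is Polish, or more generally satisfies (U). Then the existence of any map satisfying (2.3) implies tightness. If the family is tight, $\mathbf p$ can be chosen as a Borel kernel which is $\mathcal C_{\mathrm T}$-measurable, and hence also $\mathcal C_\Gamma$-measurable.*

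The limit is explicit. For almost every $\omega$ and all Borel sets $B$,

$$\mathbf p(B,\omega)=\inf\Big\{\sum_{i=1}^\infty\mathbf p_{J_i}(B_i,\omega)\;:\;J_i\in\Gamma,\ B_i\in\mathcal B(\mathbf X_{J_i}),\ B\subset\bigcup_iF_{J_i}^{-1}B_i\Big\}.\tag{2.4}$$

### 2.2. Scope of the theorem

Parts (i) and (ii) are [15, Theorem 2.3] with three conventions made explicit. Measures in the converse implication are Radon, as they are in Bourbaki's form of Prokhorov's theorem. Measurability is tested on $\mathcal Z$, which includes the compact sets on which it is verified in [15]. Finally, the tail σ-algebra is augmented by a null set, just as the argument in [15] works with completions.

Under (U), part (iii) removes all three conventions and gives the printed statement in its strictest reading. That reading cannot be extended to any further space.

**Proposition 2.3.** *Let $\mathbf X$ be an embedded Hausdorff space.*

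*(i) If $\mathbf X$ is Polish, or a continuous image of a Polish space, it satisfies (U).*

*(ii) Suppose that, over every probability space, a conditional promeasure is tight if and only if some Borel kernel satisfies (2.3). Then $\mathbf X$ satisfies (U).*

### 2.3. Posteriors

The application to Bayesian models, [15, Theorem 2.5(i)], follows from uniqueness. We state it for a fixed value of the hyperparameter.

**Corollary 2.4.** *Let $\mathbf X$ and $\mathbf T$ be Polish spaces, embedded by maps $\langle F_I\rangle_\Gamma$ and $\langle G_I\rangle_\Gamma$. Let $(X,\Theta)$ be a random element of $\mathbf X\times\mathbf T$, and let $\widehat{\mathbf q}_I$ be a regular conditional distribution of $G_I\Theta$ given $F_IX$. If the kernels $x\mapsto\widehat{\mathbf q}_I(\cdot,F_Ix)$ form a conditional promeasure under the law of $X$, then it is tight on $\mathbf T$, and its limit is the conditional distribution of $\Theta$ given $X$.*

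## 3. Examples

Each convention in Sec. 2.2 is needed on a general Hausdorff space. Let $\mathbf D=\{0,1\}^{\mathbb N}$, let $\lambda$ be the law of fair coin tossing, and let $F_n$ be the projection onto $\mathbf X_n=\{0,1\}^n$. Choose a Bernstein set $V\subset\mathbf D$, so that neither $V$ nor its complement contains an uncountable compact set [12, 8.24].

All Borel sets of $\mathbf D$ contained in $V$ or in its complement are $\lambda$-null. Hence $V$ is dense and not $\lambda$-measurable, and $\lambda_V(B\cap V):=\lambda(B)$ defines a Borel probability measure on the subspace $V$.

**Example 3.1** (A limit without tightness). Take $\mathbf X=V$. The constant kernel $\lambda_V$ satisfies (2.3) for the uniform distributions on $\mathbf X_n$. Compact subsets of $V$ are countable, and thus $\lambda_V$-null. By Lemma A.1, the family is not tight.

**Example 3.2** (Tightness without a Borel kernel). Let $\mathbf X$ be the set $\mathbf D$ with the discrete topology. On $\Omega=(\mathbf D,\mathcal B(\mathbf D),\lambda)$, put $\mathbf p_n(\cdot,\omega)=\delta_{F_n\omega}$. This family is tight, with $K^\omega=\{\omega\}$. By uniqueness, every solution of (2.3) equals $\delta_\omega$ almost surely. The set $V$ is open in $\mathbf X$, but $\mathbf p(V,\cdot)$ agrees almost surely with the indicator of $V$, so it is not measurable.

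**Example 3.3** (The null set cannot be omitted). Take $\mathbf X=V$ and $\Omega=\mathbf D$, with $\mathcal A=\sigma(\mathcal B(\mathbf D),V)$ and $\mathbb P(A)=\lambda_V(A\cap V)$. Use the same kernels $\mathbf p_n$, and let $\mathcal C_n=\mathcal B(\mathbf D)$. The family is tight because $\mathbb P(V)=1$.

Suppose a $\mathcal C_\Gamma$-measurable cylindrical kernel $\mathbf p$ satisfies (2.3). The set $B$ on which all the identities (2.3) hold is then Borel in $\mathbf D$, and $\lambda(B)=\mathbb P(B)=1$. For $\omega\in B$, these identities force $\mathbf p(V\cap\{\omega\},\omega)=1$. Hence $B\subset V$, which contradicts $\lambda(B)=1$.

## 4. Related work

### 4.1. Projective limits of kernels

Projective limits of statistical models go back to Lauritzen [11]. The notion of a tight conditional promeasure and the representation theorem are due to Orbanz [15]. His proof takes existence, uniqueness, the Radon property and a formula for the mass of compact sets from Prokhorov's theorem [3, IX.4.2; 6, 418M]. Infusino, Kuhlmann, Kuna and Michalski [7] give a detailed account of that theory, in which extension to the cylinder σ-algebra and extension to a Radon measure are separate stages. Prokhorov's theorem also allows uncountable index sets, which [15] does not use. Lemma A.2 is its countable case, proved here in full.

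The other established route first constructs a kernel on the projective limit space [13, Theorem 1]; see also Doberkat [4] for products. In [13], this step uses the Kolmogorov–Bochner theorem, the Polish topology on the space of measures, and an extension theorem for measurable maps. A pull-back then transfers the kernel to $\mathbf X$. For Polish $\mathbf X$, the Lusin–Souslin theorem is needed to identify the pulled-back σ-algebra with the Borel sets. Our proof has none of these steps. It also needs no separate verification of countable additivity on cylinders.

### 4.2. Sources of the argument

The ingredients are classical. The covering formula is Carathéodory's, and the finite-subcover estimate is the one used to construct Lebesgue measure. Badger [1] develops this method systematically, including uniqueness by maximality and an application to Kolmogorov's theorem.

Spaces whose points are separated by countably many continuous functions have been studied by Jakubowski [8, 9]. In that theory, it is known that compact sets belong to the σ-algebra generated by the functions, and that tight measures have unique Radon extensions [9, Proposition B.1]. Proposition 2.3(i) is Ulam's tightness argument applied to an outer measure, as in the proof of Choquet's capacitability theorem [12, §30]. The use of a mean measure to control almost sure regularity appears in [14].

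Our contribution is to arrange these ideas so that one outer measure performs both extensions, to obtain the tail-measurable kernel from the same construction, and to determine the exact scope of the statement.

## APPENDIX A: PROOFS

Fix an increasing cofinal sequence $(I_n)$ in $\Gamma$, and abbreviate the index $I_n$ to $n$. Every cylinder can be written as $F_n^{-1}B$ for all sufficiently large $n$. We use two lemmas, which are proved in A.4 and A.5.

**Lemma A.1.** *If $K\subset\mathbf X$ is compact, the cylinders $F_n^{-1}F_nK$ decrease to $K$. Hence $K\in\mathcal Z$, and $P(K)=\lim_n(F_{n\#}P)(F_nK)$ for every probability measure $P$ on $\mathcal Z$.*

**Lemma A.2.** *Let $P_n\in\mathbf M(\mathbf X_n)$, for $n\ge n_0$, satisfy $f_{n+1,n\#}P_{n+1}=P_n$ and*

$$\sup_{K\subset\mathbf X\text{ compact}}\ \inf_{n\ge n_0}P_n(F_nK)=1.\tag{A.1}$$

*Then exactly one $P\in\mathbf M(\mathbf X)$ satisfies $F_{n\#}P=P_n$ for all $n\ge n_0$, and it is Radon.*

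### A.1. Proof of Theorem 2.2

**(1) Necessity of tightness.** If (2.3) holds, then for almost every $\omega$,

$$\mathbf p_I(F_IK,\omega)=\mathbf p(F_I^{-1}F_IK,\omega)\ge\mathbf p(K,\omega)\tag{A.2}$$

for all $I$ and all compact $K$. If $\mathbf p(\cdot,\omega)$ is Radon, or if (U) holds, some $K$ makes the right-hand side exceed $1-\varepsilon$.

**(2) Existence and uniqueness.** Suppose from now on that the family is tight. Choose an event $\Omega_0$ of probability one on which (2.1) holds for all $I\preceq J$, and on which (2.2) can be satisfied for each $\varepsilon=1/k$.

For $\omega\in\Omega_0$, let $\mathbf p(\cdot,\omega)$ be the Radon measure which Lemma A.2 assigns to the sequence $\mathbf p_n(\cdot,\omega)$. Elsewhere, let it be a fixed point mass $\delta_{x_0}$. Cofinality and (2.1) give (2.3). Any other solution of (2.3) has the same marginals outside one null set, and so equals $\mathbf p$ there by Lemma A.2.

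**(3) Measurability.** For a cylinder $A=F_k^{-1}B$ and $\omega\in\Omega_0$,

$$\mathbf p(A,\omega)=\limsup_{n\to\infty}\mathbf p_n(f_{nk}^{-1}B,\omega),\tag{A.3}$$

since the terms on the right eventually equal the left-hand side. The right-hand side is a $\mathcal C_{\mathrm T}$-measurable function on all of $\Omega$, because $I_n\succeq I$ eventually for each $I$. Thus $\mathbf p(A,\cdot)$ is $\sigma(\mathcal C_{\mathrm T},\Omega_0)$-measurable. The sets $A\in\mathcal Z$ with this property form a λ-system, so by (B3) they exhaust $\mathcal Z$. This proves (i) and (ii), with $N=\Omega\smallsetminus\Omega_0$.

**(4) The kernel in part (iii).** Apply (U) to the probability measure $A\mapsto\mathbb E[\mathbf p(A,\cdot)]$ on $\mathcal Z$. We obtain increasing compact sets $K_j$, independent of $\omega$, whose union $S$ satisfies $\mathbf p(S,\cdot)=1$ almost surely. Let $\Omega_1$ be the set on which

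$$f_{n+1,n\#}\mathbf p_{n+1}=\mathbf p_n\ \text{ for all large }n\qquad\text{and}\qquad\sup_j\,\limsup_n\,\mathbf p_n(F_nK_j,\cdot)=1.$$

Equality of measures on $\mathbf X_n$ can be tested on a countable generating algebra, so $\Omega_1\in\mathcal C_{\mathrm T}$. By (2.1) and (A.2), $\mathbb P(\Omega_1)=1$.

For $\omega\in\Omega_1$, let $n_0$ be the first index from which the sequence $\mathbf p_n(\cdot,\omega)$ is consistent. Since $F_{n+1}K_j\subset f_{n+1,n}^{-1}F_nK_j$, the numbers $\mathbf p_n(F_nK_j,\omega)$ are non-increasing for $n\ge n_0$. Hence (A.1) holds.

We may therefore repeat the construction with $\Omega_1$ in place of $\Omega_0$, choosing $x_0\in S$. The result $\mathbf p'$ equals $\mathbf p$ on $\Omega_0\cap\Omega_1$, and it is a $\mathcal C_{\mathrm T}$-measurable cylindrical kernel by step (3). By Lemma A.1, $\mathbf p'(S,\omega)=1$ for every $\omega$. Finally, every σ-compact set $S$ satisfies

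$$B\cap S\in\mathcal Z\quad\text{for all }B\in\mathcal B(\mathbf X).\tag{A.4}$$

Indeed, the sets $B$ with this property form a σ-algebra, and $B\cap S$ is σ-compact when $B$ is closed. Thus $\mathbf p'(B,\cdot)=\mathbf p'(B\cap S,\cdot)$ is $\mathcal C_{\mathrm T}$-measurable for every Borel set $B$. ∎

### A.2. Proof of Proposition 2.3

*Part (i).* Let $\phi$ map a complete separable metric space $\mathbf Y$ continuously onto $\mathbf X$. Fix a probability measure $P$ on $\mathcal Z$ and $\varepsilon\in(0,1)$. For each $k$, countably many closed balls of radius $1/k$ cover $\mathbf Y$. Starting from $E_0=\mathbf Y$, fact (B4) therefore yields closed sets $E_k\subset E_{k-1}$, each covered by finitely many such balls, with $P^*(\phi E_k)>1-\varepsilon$.

Every sequence of points $y_k\in E_k$ is totally bounded, and so has a cluster point in $E:=\bigcap_kE_k$. It follows that $E$ is compact, and that every open set containing $E$ contains some $E_k$.

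Put $K=\phi E$. Every open cylinder containing $K$ contains some $\phi E_k$, and hence has $P$-measure greater than $1-\varepsilon$. By (B2), $(F_{n\#}P)(F_nK)\ge1-\varepsilon$ for all $n$. Lemma A.1 gives $P(K)\ge1-\varepsilon$, and (U) follows.

*Part (ii).* Given a probability measure $P$ on $\mathcal Z$, take $\Omega=(\mathbf X,\mathcal Z,P)$ and $\mathbf p_I(\cdot,\omega)=\delta_{F_I\omega}$. This family is tight, so by hypothesis it has a Borel kernel $\mathbf p$ as its limit. The mean of $\mathbf p$ is a Borel measure with marginals $F_{I\#}P$. Viewing this mean as a constant kernel and using the hypothesis again shows that $\langle F_{I\#}P\rangle_\Gamma$ is tight. By Lemma A.1, there are compact sets of $P$-measure arbitrarily close to one. ∎

### A.3. Proof of Corollary 2.4

Fix $I$ and a Borel set $B\subset\mathbf T_I$. We claim that, for every Borel set $A\subset\mathbf X$,

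$$\mathbb P(X\in A,\ G_I\Theta\in B)=\mathbb E\big[\mathbb I_A(X)\,\widehat{\mathbf q}_I(B,F_IX)\big].$$

If $A=F_J^{-1}A'$ with $J\succeq I$, the left-hand side is $\mathbb E[\mathbb I_A(X)\,\widehat{\mathbf q}_J(g_{JI}^{-1}B,F_JX)]$, where $g_{JI}:\mathbf T_J\to\mathbf T_I$ is the projection. The claim then follows from (2.1). It extends to $\mathcal Z$ by (B3). Since $X$ almost surely lies in a σ-compact set, it extends to all Borel sets by (A.4).

Let $\widehat{\mathbf q}$ be a regular conditional distribution of $\Theta$ given $X$, which exists by (B5). Letting $B$ range over a countable generating algebra gives $G_{I\#}\widehat{\mathbf q}(\cdot,x)=\widehat{\mathbf q}_I(\cdot,F_Ix)$ almost surely. Tightness follows from Theorem 2.2(iii), and part (ii) identifies the limit. ∎

### A.4. Proof of Lemma A.1

Each $F_nK$ is compact, and hence Borel. The cylinders $F_n^{-1}F_nK$ contain $K$, and they decrease because $F_n$ factors through $F_{n+1}$. If $x$ lies in all of them, the compact sets $\{y\in K:F_ny=F_nx\}$ are non-empty and decreasing, so they share a point $y$. The maps $F_n$ separate points, so $x=y\in K$. ∎

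### A.5. Proof of Lemma A.2

By consistency and surjectivity, $m(F_n^{-1}B):=P_n(B)$ is a well-defined, finitely additive probability on the cylinders. Define the outer measure

$$\mu(E):=\inf\Big\{\sum_{i=1}^\infty m(A_i):\ A_i\text{ cylinders},\ E\subset\bigcup_iA_i\Big\}.$$

Then $\mu\le m$ on cylinders. By (B2), the infimum is unchanged if only open cylinders are allowed. For a cylinder $A$, splitting each $A_i$ into $A_i\cap A$ and $A_i\smallsetminus A$ shows that $\mu(E\cap A)+\mu(E\smallsetminus A)\le\mu(E)$. Hence cylinders are $\mu$-measurable, and by (B1) and Lemma A.1 so are compact sets.

**(1) $\mu$ defines a Borel probability measure.** If open cylinders $A_i$ cover a compact set $K$, then finitely many of them do. Their union is a cylinder $F_n^{-1}B$ with $B\supset F_nK$, so $\sum_im(A_i)\ge P_n(F_nK)$. Therefore

$$\mu(K)\ge\inf_{n\ge n_0}P_n(F_nK).$$

By (A.1) and $\mu(\mathbf X)\le1$, there are compact sets $K_j$ with $\mu(K_j)\to1$. Thus $\mu(\mathbf X)=1$, and the complement of $\bigcup_jK_j$ is null. A closed set $C$ is the union of the compact sets $C\cap K_j$ and a null set, so it is $\mu$-measurable. Hence $\mu$ restricts to a probability measure $P$ on $\mathcal B(\mathbf X)$.

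**(2) Marginals and uniqueness.** If one probability measure is bounded by another on every measurable set, taking complements shows that they are equal. Since $\mu\le m$ gives $F_{n\#}P\le P_n$, we have $F_{n\#}P=P_n$. If $P'\in\mathbf M(\mathbf X)$ has the same marginals, countable subadditivity gives $P'\le\mu$ on Borel sets, so $P'=P$.

**(3) $P$ is Radon.** Let $B$ be a Borel set and $\varepsilon>0$. By definition of $\mu$, there is a union $G$ of open cylinders with $G\supset\mathbf X\smallsetminus B$ and $P(G)<1-P(B)+\varepsilon$. The sets $K_j\smallsetminus G$ are compact subsets of $B$, and $P(K_j\smallsetminus G)\to1-P(G)>P(B)-\varepsilon$. ∎

## APPENDIX B: STANDARD FACTS

Theorem 2.2 uses (B1)–(B3). Fact (B4) enters only in verifying (U), and (B5) only in Corollary 2.4.

**(B1) Outer measures.** Let $m\ge0$ be a function on an algebra of sets, with $m(\emptyset)=0$. The infimum of $\sum_im(A_i)$ over countable covers defines an outer measure $\mu$. Call $A$ *$\mu$-measurable* if $\mu(E\cap A)+\mu(E\smallsetminus A)\le\mu(E)$ for all $E$. These sets form a σ-algebra which contains all $\mu$-null sets and on which $\mu$ is a measure [5, §1.4].

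**(B2) Outer regularity.** A Borel probability measure $P$ on a metric space satisfies $P(B)=\inf\{P(G):G\supset B\text{ open}\}$ for every Borel set $B$ [2, Theorem 1.1].

**(B3) The π–λ theorem.** A λ-system which contains a family closed under finite intersections contains the σ-algebra generated by that family [10, Theorem 1.1].

**(B4) Continuity of outer probability.** For a probability measure $P$, put $P^*(E)=\inf\{P(A):A\supset E\text{ measurable}\}$. If $E_k\uparrow E$, then $P^*(E_k)\uparrow P^*(E)$. To see this, choose measurable $A_k\supset E_k$ with $P(A_k)=P^*(E_k)$, and apply continuity of $P$ to the increasing sets $\bigcap_{l\ge k}A_l$.

**(B5) Conditional distributions.** A random element of a Polish space has a regular conditional distribution given any other random element [10, Theorem 6.3].
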